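\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ah}{\hat{\mathbf{a}}}
\newcommand{\Fs}{F^\star}
\newcommand{\es}{\mathbf{e}^\star}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Pseudo-Linear Performance Measures:\\ A Short Proof of the Cost-Sensitive Reduction}
\author{Claude}
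\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cost-sensitive learner minimizes a linear function of the error probabilities of a classifier, whereas the $F$-measure is a ratio of two affine functions of them.
Puthiya Parambath, Usunier and Grandvalet showed that maximizing the $F$-measure, or any other pseudo-linear measure, still reduces to cost-sensitive classification, and that the reduction tolerates inexact costs and an inexact learner.
We give a shorter proof of their full result, starting from the definition of pseudo-linearity.
It replaces an imported characterization theorem by an observation about a line segment, and the perturbation analysis by a one-line comparison of two classifiers.
The same line lowers the constant $2$ in their bound to $\sqrt2$, which is optimal.
It also bounds the discretization error of their cost search independently of class imbalance.
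\end{abstract}

\section{Introduction}

Classifiers are often trained for one performance measure and judged by another.
Training usually targets a weighted sum of false negatives and false positives, because such a sum is an average over examples.
Evaluation on imbalanced data calls for something else.
If ten documents in a thousand are relevant, a system that retrieves nothing is right $99\%$ of the time, yet its $F$-measure is zero.
The $F$-measure is not an average over examples, so it is not obvious that standard learners can optimize it.

\citet{PUG14,PUG15} proved that they can.
Their main result holds for every distribution and every set of classifiers, and has three parts.
First, the maximizers of a pseudo-linear measure are exactly the minimizers of a suitable misclassification cost.
Second, approximately minimizing an approximation of that cost gives an approximate maximizer, with a loss governed by a factor $\Phi$.
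Third, the costs and the factor $\Phi$ are explicit for the binary, multilabel-micro and multiclass-micro $F_\beta$-measures.

Our goal is to prove all three parts with as little work as possible.
To a target level $t$ we attach an affine function, the \emph{slack}, which is nonpositive exactly where the measure reaches $t$.
If the level is achievable, the best classifier has nonpositive slack.
A classifier that nearly minimizes the slack therefore cannot have much positive slack.
Written as an inequality, this remark gives every approximation guarantee in the paper.

Section~\ref{sec:bg} fixes the notation and credits earlier work.
Section~\ref{sec:analysis} states the results, the main one being Theorem~\ref{thm:main}.
Section~\ref{sec:compare} compares the argument with earlier proofs, and Section~\ref{sec:concl} concludes.
Complete proofs, which invoke no result from the literature, are in Appendix~\ref{app:proofs}.

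\section{Background and Related Work}
\label{sec:bg}

We work in the setting of \citet{PUG15}, to which we refer as the original paper.

\subsection{Notation and Basic Definitions}

An example is a pair $(x,y)$, where $y$ is a subset of the labels $\{1,\dots,L\}$.
A classifier $h$ predicts such a subset from $x$.
In binary and multiclass classification, $y$ and $h(x)$ are singletons.
We fix a probability measure $\mu$ on examples, which may be a population or an empirical distribution, and a nonempty set $\cH$ of measurable classifiers.
The frequency of label $k$ and its false negative and false positive probabilities are
\[
P_k=\mu(k\in y),\qquad
\mathtt{FN}_k(h)=\mu\big(k\in y,\ k\notin h(x)\big),\qquad
\mathtt{FP}_k(h)=\mu\big(k\notin y,\ k\in h(x)\big).
\]
Vectors are set in bold, $\norm{\cdot}$ is the Euclidean norm, and $\sign 0=0$.

\subsection{Related Work}

Maximizing a ratio $N/D$ through the functions $tD-N$ is the parametric method of \citet{Jag66} and \citet{Din67}.
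For general pseudo-linear functions, the fact that level sets are cut out by hyperplanes goes back to \citet{KE67} and \citet{CC84}.
The original paper imports it from \citet[Theorem~3.3.9]{CM09}.
Our Proposition~\ref{prop:slack} is the part of this classical fact that the reduction needs.
Its proof inspects the gradient at an interior point of a segment, as does the usual proof that pseudo-convex functions are quasi-convex \citep{Man65}.

Later work on classification has concentrated on linear-fractional measures.
\citet{KD17} bound the regret for such a measure by the cost-sensitive regret at the optimal costs.
Their short computation generalizes the original derivation of $\Phi$, and it is in substance the one we use for Theorem~\ref{thm:main}(c).
\citet{MMZ25} and \citet{MZ26} use the same identity for arbitrary hypothesis sets, in binary and multilabel classification respectively.
Testing a level by the sign of an affine function also underlies the alternating method of \citet{NKJ15} and the bisection method of \citet{NRT22}.

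\citet{Bas19} tighten the original bound for $F$-measures, when the learner's costs belong to the one-parameter family of that measure.
They work with the difference between two error profiles, as we do in Proposition~\ref{prop:key}.
Splitting a cost difference in this way is a standard perturbation argument.
Thus the individual ideas below are known.
Our contribution is to arrange them into a shorter, self-contained proof of the general theorem, with the optimal constant.

\section{Theoretical Framework and Analysis}
\label{sec:analysis}

We first introduce slacks, then write the three $F$-measures in one form, and finally state the reduction.

\subsection{Error Profiles and Pseudo-Linearity}

\subsubsection{Error Profiles}

Let $d=2L$. The \emph{error profile} of a classifier $h$ is
\[
\mathbf{E}(h)=\big(\mathtt{FN}_1(h),\mathtt{FP}_1(h),\dots,\mathtt{FN}_L(h),\mathtt{FP}_L(h)\big).
\]
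The closure $\cE$ of $\{\mathbf{E}(h):h\in\cH\}$ is a nonempty compact subset of $\R_+^d$, not necessarily convex.
A performance measure is a differentiable function $F$ on an open convex set $\cD$ with $\cE\subseteq\cD\subseteq\R^d$.
We fix a maximizer $\es$ of $F$ over $\cE$ and put
\[
\Fs=F(\es),\qquad M=\max_{\be\in\cE}\norm{\be}.
\]
For $\varepsilon_1\ge0$, a profile $\be\in\cE$ is \emph{$\varepsilon_1$-optimal for the costs $\ah\in\R^d$} if
$\dotp{\ah}{\be}\le\min_{\be'\in\cE}\dotp{\ah}{\be'}+\varepsilon_1$.

\subsubsection{Pseudo-Linear Functions and Slacks}

The function $F$ is \emph{pseudo-linear} if $F$ and $-F$ are pseudo-convex.
Written out, this says that for all $\be,\bz\in\cD$,
\begin{equation}\label{eq:pl}
F(\be)\ne F(\bz)\quad\Longrightarrow\quad
\sign\dotp{\nabla F(\bz)}{\be-\bz}=\sign\big(F(\be)-F(\bz)\big).
\end{equation}
A \emph{slack at level $t$} is an affine function $s_t(\be)=\dotp{\ba(t)}{\be}+b(t)$ such that
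\begin{equation}\label{eq:slack}
\sign s_t(\be)=\sign\big(t-F(\be)\big)\qquad\text{for all }\be\in\cD.
\end{equation}
We call $\ba(t)$ its \emph{cost vector}.
Condition~\eqref{eq:slack} is equivalent to the two conditions that define $\ba(t)$ and $b(t)$ in Theorem~1 of the original paper.

\begin{proposition}\label{prop:slack}
A pseudo-linear function has a slack at every level in its image.
\end{proposition}

For a ratio, a slack is obtained by clearing the denominator.

\begin{proposition}\label{prop:ratio}
Let $N$ and $D$ be affine, and let $F=N/D$ on $\cD=\{D>0\}$. For every real $t$,
\begin{equation}\label{eq:ratio}
s_t=tD-N=D\cdot(t-F)
\end{equation}
is a slack at level $t$. Moreover, $F$ is pseudo-linear.
\end{proposition}

\subsection{A Common Form for $F$-measures}

Let $\beta>0$. The three pseudo-linear $F$-measures of the original paper are all of the form
\begin{equation}\label{eq:F}
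F_\beta(\be)=\frac{N(\be)}{D(\be)}=\frac{(1+\beta^2)(P-u)}{(1+\beta^2)P-u+v},
\qquad u=\sum_{i\in U}e_i,\qquad v=\sum_{i\in V}e_i.
\end{equation}
Here $P$ is the mass of positives, assumed nonzero, and $u$ and $v$ are the masses of false negatives and false positives.
Table~\ref{tab:F} gives $P$ and the disjoint index sets $U$ and $V$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Measure & $P$ & $U$ & $V$\\
\midrule
binary & $P_1$ & $\{1\}$ & $\{2\}$\\
multilabel-micro & $P_1+\dots+P_L$ & $\{1,3,\dots,2L-1\}$ & $\{2,4,\dots,2L\}$\\
multiclass-micro & $1-P_1$ & $\{3,5,\dots,2L-1\}$ & $\{1\}$\\
\bottomrule
\end{tabular}
\caption{The three $F_\beta$-measures. In the multiclass case, label $1$ is the default class.}
\label{tab:F}
\end{table}

Since $\mathtt{FN}_k\le P_k$, in each case we have $0\le u\le P$ and $v\ge0$ on $\cE$.
Also $D-N=\beta^2u+v$. Hence
\begin{equation}\label{eq:range}
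D\ge\beta^2P>0\quad\text{and}\quad 0\le F_\beta\le1\qquad\text{on }\cE.
\end{equation}

\subsection{Reduction to Cost-Sensitive Classification}

\subsubsection{Exact and Approximate Costs}

The next inequality says that a cost-sensitive learner aimed at an achievable level leaves little slack.

\begin{proposition}\label{prop:key}
Let $s_t$ be a slack at a level $t\le\Fs$, and let $\be\in\cE$ be $\varepsilon_1$-optimal for $\ah\in\R^d$. Then
\[
s_t(\be)\le\varepsilon_1+\sqrt2\,M\,\norm{\ba(t)-\ah}.
\]
\end{proposition}

We use it twice.
The choice $t=\Fs$ gives the bound in the main theorem, and the choice $\ah=\ba(t)$ gives a guarantee for the cost search.

\begin{theorem}\label{thm:main}
Let $F$ be pseudo-linear. For each $t$ in its image, let $\ba(t)$ be the cost vector of any slack at level $t$.
\begin{enumerate}
\item[(a)] A profile $\be\in\cE$ minimizes $\dotp{\ba(\Fs)}{\cdot}$ over $\cE$ if and only if $F(\be)=\Fs$.

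\item[(b)] Suppose that $\Phi>0$ satisfies
\begin{equation}\label{eq:Phi}
F(\be')-F(\be)\le\Phi\,\dotp{\ba(F(\be'))}{\be-\be'}
\quad\text{for all }\be,\be'\in\cE\text{ with }F(\be')>F(\be).
\end{equation}
If $\norm{\ah-\ba(\Fs)}\le\varepsilon_0$ and $\be\in\cE$ is $\varepsilon_1$-optimal for $\ah$, then
\[
F(\be)\ge\Fs-\Phi\,\big(\sqrt2\,\varepsilon_0M+\varepsilon_1\big).
\]

\item[(c)] Each measure of Table~\ref{tab:F} is pseudo-linear on $\{D>0\}\supseteq\cE$, and satisfies \eqref{eq:Phi} with the factor and cost vectors
\[
\Phi=\frac1{\beta^2P},\qquad
a_i(t)=\begin{cases}1+\beta^2-t&\text{if }i\in U,\\ t&\text{if }i\in V,\\ 0&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

Part~(a) is Proposition~4 of the original paper.
Part~(b) is its Proposition~5, whose conclusion concerns the profiles satisfying its condition~(ii), with $\sqrt2$ in place of $2$.
Part~(c) comprises its Propositions~6, 8 and~9.
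We do not need to assume that costs are nonnegative, although those in (c) are so for $t\in[0,1]$.
Taking $\beta=1$ and halving $\ba(\Fs)$ gives the optimal costs $(1-\Fs/2,\Fs/2)$ for binary $F_1$, which is its Corollary~7.

\begin{remark}[The constants are optimal]
Consider the multilabel-micro $F_1$-measure with $L=1$ and $P_1=\frac12$, and let $\cH$ consist of the two constant classifiers.
Their profiles are $\be=(\frac12,0)$ and $\es=(0,\frac12)$, so
\[
F(\be)=0,\qquad \Fs=\tfrac23,\qquad M=\tfrac12,\qquad \Phi=2,\qquad \ba(\Fs)=(\tfrac43,\tfrac23).
\]
For $\ah=(1,1)$, part~(b) applies to $\be$ with $\varepsilon_0=\sqrt2/3$ and $\varepsilon_1=0$.
For $\ah=\ba(\Fs)$, it applies with $\varepsilon_0=0$ and $\varepsilon_1=\frac13$.
The bound is an equality in both cases, so neither coefficient can be lowered.
\end{remark}

\subsubsection{Searching the Cost Interval}

Since $\Fs$ is unknown, the original algorithm trains one classifier for each level in a finite set and keeps the one with the best $F$-measure.
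As everywhere in this paper, all quantities below refer to the same measure $\mu$.

\begin{corollary}\label{cor:grid}
Take $F_\beta$, $\ba$ and $\Phi$ as in Theorem~\ref{thm:main}(c).
For each $t$ in a finite set $T\subset[0,1]$, let $\be_t\in\cE$ be $\varepsilon_1$-optimal for $\ba(t)$, and put $\hat F=\max_{t\in T}F_\beta(\be_t)$.
\begin{enumerate}
\item[(a)] If every vector of $\ba([0,1])$ is within distance $\varepsilon_0$ of $\ba(T)$, then
$\hat F\ge\Fs-\Phi(\sqrt2\,\varepsilon_0M+\varepsilon_1)$.
\item[(b)] If $T=\{0,\frac1K,\dots,\frac{K-1}K\}$ for an integer $K\ge1$, then
$\hat F\ge\Fs-\frac1K-\Phi\,\varepsilon_1$.
\end{enumerate}
\end{corollary}

Part~(a) has the form of the original guarantee.
Its discretization term carries the factor $\Phi$, which suggests that rare positives require a fine grid.
Part~(b) shows that, for a given additive error, they do not.
Class imbalance only affects the accuracy demanded of the learner.

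\subsection{Beyond Binary and Micro $F$-measures}

If $\cH$ is a product of one set of binary classifiers per label, the macro-$F$-measure is an average of binary $F$-measures that can be maximized separately.
The results then apply label by label.

The three Jaccard indices of the original paper equal $(P-u)/(P+v)$, with the data of Table~\ref{tab:F}.
The slack \eqref{eq:ratio} is now $u+tv-(1-t)P$, and the denominator is at least $P$ on $\cE$.
The proofs of Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:grid} therefore apply with $\Phi=1/P$, cost $1$ on $U$, and cost $t$ on $V$.

\section{Relationship to Earlier Proofs}
\label{sec:compare}

The later analyses cited in Section~\ref{sec:bg} treat linear-fractional measures and costs of the form $\ba(t)$.
Theorem~\ref{thm:main} allows any pseudo-linear measure and any cost vector $\ah$.
The shortest earlier route to it that we know is the original proof, with its computation of $\Phi$ replaced by that of \citet{KD17}.
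Our proof removes three things from that route.

\paragraph{The characterization theorem.}
The original proof quotes the theorem of \citet{CM09} and uses both directions, one to obtain cost vectors and the other to recognize ratios as pseudo-linear.
Here Propositions~\ref{prop:slack} and~\ref{prop:ratio} follow directly from \eqref{eq:pl} in a few lines each.
They need no converse theorem and no check that the gradient is nonzero.

\paragraph{The comparison of two optimization problems.}
The original proof of part~(b) bounds the minimum cost under $\ah$ by the minimum cost under $\ba(\Fs)$.
It evaluates the latter by part~(a), converts the cost of $\be$ from one cost vector to the other, and combines the two estimates.
Each estimate uses the Cauchy--Schwarz inequality and loses $\varepsilon_0M$.
We compare $\be$ with $\es$ directly, in one line that does not use part~(a).
Applying Cauchy--Schwarz once, to $\be-\es$, is also what yields the optimal constant.

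\paragraph{The covering argument.}
The original guarantee for the algorithm passes through part~(b), a Lipschitz bound on $t\mapsto\ba(t)$, and a cover of the cost vectors.
In Corollary~\ref{cor:grid}(b) we take the slack at a grid point just below $\Fs$.
The learner then has exactly the right costs for that level, so there is no perturbation to estimate.

\medskip
For part~(c) we claim no saving over \citet{KD17}, except that the form \eqref{eq:F} handles the three measures at once.

\section{Conclusion}
\label{sec:concl}

The reduction of pseudo-linear measures to cost-sensitive classification rests on two facts.
Each level of the measure is detected by the sign of an affine function, and at an achievable level that function is nonpositive at the best classifier.
These facts give the theorem of \citet{PUG15} in full, with an optimal constant.
Like the original theorem, ours takes the accuracy $\varepsilon_1$ of the learner as given.
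Bounding it for surrogate losses is a separate question, studied by \citet{KD17}, \citet{MMZ25} and \citet{MZ26}.

\appendix
\section{Proofs of the Results}
\label{app:proofs}

\noindent\textbf{Proposition~\ref{prop:slack}} \emph{A pseudo-linear function has a slack at every level in its image.}

\begin{proof}
Let $t=F(\bz)$ and put $s_t(\be)=-\dotp{\nabla F(\bz)}{\be-\bz}$.
If $F(\be)\ne t$, then \eqref{eq:slack} is just \eqref{eq:pl}.
Suppose $F(\be)=t$.
If a point $\bw$ between $\bz$ and $\be$ had $F(\bw)\ne t$, then by \eqref{eq:pl} the numbers $\dotp{\nabla F(\bw)}{\be-\bw}$ and $\dotp{\nabla F(\bw)}{\bz-\bw}$ would have the same nonzero sign.
This is impossible, since $\be-\bw$ and $\bz-\bw$ point in opposite directions.
So $F$ is constant on the segment, and differentiating along it at $\bz$ gives $s_t(\be)=0$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:ratio}} \emph{On $\{D>0\}$, a ratio $F=N/D$ of affine functions has the slacks $s_t=tD-N$ and is pseudo-linear.}

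\begin{proof}
The affine function $s_t=D\cdot(t-F)$ has the sign of $t-F$.
For $t=F(\bz)$, we have $s_t(\bz)=0$, and the product rule gives $\ba(t)=-D(\bz)\nabla F(\bz)$.
Hence $\dotp{\nabla F(\bz)}{\be-\bz}=-s_t(\be)/D(\bz)$, which has the sign of $F(\be)-F(\bz)$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:key}} \emph{If $t\le\Fs$ and $\be$ is $\varepsilon_1$-optimal for $\ah$, then $s_t(\be)\le\varepsilon_1+\sqrt2M\norm{\ba(t)-\ah}$.}

\begin{proof}
Profiles have nonnegative entries, so $\norm{\be-\es}^2\le\norm{\be}^2+\norm{\es}^2\le2M^2$.
By \eqref{eq:slack}, $s_t(\es)\le0$. The Cauchy--Schwarz inequality now gives
\[
s_t(\be)\le s_t(\be)-s_t(\es)
=\dotp{\ah}{\be-\es}+\dotp{\ba(t)-\ah}{\be-\es}
\le\varepsilon_1+\sqrt2M\norm{\ba(t)-\ah}.\qedhere
\]
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}} \emph{The reduction holds (a) exactly, (b) approximately, and (c) with the stated constants for the three $F_\beta$-measures.}

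\begin{proof}
(a) By \eqref{eq:slack}, $s_{\Fs}$ is nonnegative on $\cE$ and vanishes there exactly at the maximizers of $F$.
It differs from $\dotp{\ba(\Fs)}{\cdot}$ by a constant.

(b) We may assume $F(\be)<\Fs$.
Since $s_{\Fs}(\es)=0$, condition \eqref{eq:Phi} with $\be'=\es$ reads $\Fs-F(\be)\le\Phi\,s_{\Fs}(\be)$.
Apply Proposition~\ref{prop:key} with $t=\Fs$.

(c) By \eqref{eq:range} and Proposition~\ref{prop:ratio}, $F_\beta$ is pseudo-linear on $\{D>0\}\supseteq\cE$, with slacks
\[
s_t=tD-N=(1+\beta^2-t)\,u+t\,v-(1+\beta^2)(1-t)P.
\]
Their cost vectors are the stated ones.
If $\be,\be'\in\cE$ and $t=F_\beta(\be')>F_\beta(\be)$, then $s_t(\be')=0$, so
\[
\dotp{\ba(t)}{\be-\be'}=s_t(\be)=D(\be)\big(t-F_\beta(\be)\big)
\ge\beta^2P\,\big(F_\beta(\be')-F_\beta(\be)\big).\qedhere
\]
\end{proof}

\noindent\textbf{Corollary~\ref{cor:grid}} \emph{The cost search loses at most (a) $\Phi(\sqrt2\varepsilon_0M+\varepsilon_1)$ on an $\varepsilon_0$-cover, and (b) $\frac1K+\Phi\varepsilon_1$ on the uniform grid.}

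\begin{proof}
By \eqref{eq:range}, $\Fs\in[0,1]$.
For (a), choose $t\in T$ with $\norm{\ba(t)-\ba(\Fs)}\le\varepsilon_0$ and apply Theorem~\ref{thm:main}(b) to $\be_t$.
For (b), choose $t\in T$ with $\Fs-\frac1K\le t\le\Fs$.
Proposition~\ref{prop:key} with $\ah=\ba(t)$ gives $s_t(\be_t)\le\varepsilon_1$, so
$F_\beta(\be_t)=t-s_t(\be_t)/D(\be_t)\ge t-\Phi\varepsilon_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bascol et~al.(2019)]{Bas19}
K.~Bascol, R.~Emonet, E.~Fromont, A.~Habrard, G.~Metzler, and M.~Sebban.
From cost-sensitive classification to tight F-measure bounds.
In \emph{AISTATS}, PMLR 89, pages 1245--1253, 2019.

\bibitem[Cambini and Martein(2009)]{CM09}
A.~Cambini and L.~Martein.
\emph{Generalized Convexity and Optimization}. Springer, 2009.

\bibitem[Chew and Choo(1984)]{CC84}
K.~L. Chew and E.~U. Choo.
Pseudolinearity and efficiency.
\emph{Mathematical Programming}, 28:226--239, 1984.

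\bibitem[Dinkelbach(1967)]{Din67}
W.~Dinkelbach.
On nonlinear fractional programming.
\emph{Management Science}, 13(7):492--498, 1967.

\bibitem[Jagannathan(1966)]{Jag66}
R.~Jagannathan.
On some properties of programming problems in parametric form pertaining to fractional programming.
\emph{Management Science}, 12(7):609--615, 1966.

\bibitem[Kortanek and Evans(1967)]{KE67}
K.~O. Kortanek and J.~P. Evans.
Pseudo-concave programming and Lagrange regularity.
\emph{Operations Research}, 15(5):882--891, 1967.

\bibitem[Kot{\l}owski and Dembczy\'nski(2017)]{KD17}
W.~Kot{\l}owski and K.~Dembczy\'nski.
Surrogate regret bounds for generalized classification performance metrics.
\emph{Machine Learning}, 106:549--572, 2017. arXiv:1504.07272.

\bibitem[Mangasarian(1965)]{Man65}
O.~L. Mangasarian.
Pseudo-convex functions.
\emph{SIAM Journal on Control}, 3(2):281--290, 1965.

\bibitem[Mao et~al.(2025)]{MMZ25}
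A.~Mao, M.~Mohri, and Y.~Zhong.
Principled algorithms for optimizing generalized metrics in binary classification.
In \emph{ICML}, 2025. arXiv:2512.23133.

\bibitem[Mohri and Zhong(2026)]{MZ26}
M.~Mohri and Y.~Zhong.
Principled algorithms for optimizing generalized metrics in multi-label learning.
arXiv:2605.28767, 2026.

\bibitem[Narasimhan et~al.(2015)]{NKJ15}
H.~Narasimhan, P.~Kar, and P.~Jain.
Optimizing non-decomposable performance measures: A tale of two classes.
In \emph{ICML}, 2015. arXiv:1505.06812.

\bibitem[Narasimhan et~al.(2022)]{NRT22}
H.~Narasimhan, H.~G. Ramaswamy, S.~K. Tavker, D.~Khurana, P.~Netrapalli, and S.~Agarwal.
Consistent multiclass algorithms for complex metrics and constraints.
arXiv:2210.09695, 2022.

\bibitem[Puthiya Parambath et~al.(2014)]{PUG14}
S.~A. Puthiya Parambath, N.~Usunier, and Y.~Grandvalet.
Optimizing F-measures by cost-sensitive classification.
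In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem[Puthiya Parambath et~al.(2015)]{PUG15}
S.~A. Puthiya Parambath, N.~Usunier, and Y.~Grandvalet.
Optimizing pseudo-linear performance measures: Application to F-measure.
arXiv:1505.00199, 2015.

\end{thebibliography}

\end{document}
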